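\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\sM}{\mathsf M}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[The probabilistic AGM inequality for linear forms]{The probabilistic Arithmetic-Geometric Mean Inequality for arbitrary unit linear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the geometric mean of a random point of the $\ell_p^n$-ball, we replace the coordinates by the scalar products with $n$ arbitrary Euclidean unit vectors. For $1\le p\le2$ we prove that, up to a factor $e^{o(n)}$, the coordinate basis minimizes the probability that the $p$-generalized arithmetic-geometric mean inequality can be reversed with a fixed constant between the typical one and $1$. This fails for every $p>2$. For $p=2$ it gives the optimal exponential lower bound for the measure of the set of points that almost satisfy the real polarization inequality. For $p=2$ we also show that orthonormal bases minimize, up to a polynomial factor, the probability of improving the inequality by a fixed constant below the typical one.
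\end{abstract}

\maketitle

\section{Introduction and Main Results}

For $x\in\R^n\setminus\{0\}$ and $p\ge1$, the $p$-generalized arithmetic-geometric mean inequality says that
\[
\cR_n(x):=\frac{\big(\prod_{j=1}^n|x_j|\big)^{1/n}}{\rho(x)}\le1,\qquad\text{where}\qquad\rho(x):=\Big(\frac1n\sum_{j=1}^n|x_j|^p\Big)^{1/p}.
\]
Gluskin and Milman \cite{GM} discovered that for $p=2$ this ratio is bounded below by a constant on most of the sphere, and Aldaz \cite{Al} treated $p=1$. Let $X^{(n)}$ be uniformly distributed in the $\ell_p^n$-ball or, more generally, any nonzero random vector whose direction is distributed according to the cone probability measure. Kabluchko, Prochno and Vysotsky \cite{KPV} showed that $\cR_n=\cR_n(X^{(n)})$ concentrates at $e^{m_p}$, where $m_p=\frac1p(\psi(\frac1p)+\log p)$ and $\psi=\Gamma'/\Gamma$, and that
\begin{equation}\label{eq:KPV}
\begin{aligned}
\lim_{n\to\infty}\tfrac1n\log\Pro(\cR_n>\theta)&=-\cI_p(\theta)&&\text{for }\theta\in(e^{m_p},1),\\
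\lim_{n\to\infty}\tfrac1n\log\Pro(\cR_n<\theta)&=-\cI_p(\theta)&&\text{for }\theta\in(0,e^{m_p}).
\end{aligned}
\end{equation}
If $g>0$ solves $\psi(g)-\log g=p\log\theta$, then
\[
\cI_p(\theta)=(pg-1)\log\theta+g(\log g-1)-\log\Gamma(g)+\tfrac1p(1+\log p)+\log\Gamma(\tfrac1p).
\]
This function is continuous on $(0,1)$ and vanishes only at $e^{m_p}$. Th\"ale \cite{Th} added moderate deviations, and Kaufmann and Th\"ale \cite{KT} refined \eqref{eq:KPV} to sharp asymptotics with a prefactor of order $n^{-1/2}$.

These limit theorems rest on a representation of the coordinates by independent random variables. The purpose of this paper is to find out what happens when the coordinates are replaced by other linear forms, so that independence is lost. By a \emph{system} we mean an $n$-tuple $U=(u_1,\dots,u_n)$ of Euclidean unit vectors in $\R^n$, also regarded as the matrix with these columns. The vectors may be linearly dependent or repeated. We set
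\[
\cR_U(x):=\frac{\big(\prod_{i=1}^n|\ip{u_i}{x}|\big)^{1/n}}{\rho(x)},\qquad\cR_U:=\cR_U(X^{(n)}).
\]

For $p=2$ this ratio has a history of its own. The real polarization conjecture, which goes back to Ben\'itez, Sarantopoulos and Tonge \cite{BST}, asserts that $\max_x\cR_U(x)\ge1$ for every system. It was recently proved by Mart\'inez and Ortega-Moreno \cite{MO}; see \cite{GOP} for a weighted version and \cite{Am1,Am2} for further proofs. Ouimet and Greaves \cite{OG} then proved the Gaussian product inequality, which gives $\E\cR_U^s\ge\E\cR_n^s$ for all $s>0$. These results do not determine how small the set $\{\cR_U>\theta\}$ can be, since a moment may be carried by values far above $\theta$ that are taken on a very small set. Our main result answers this question on the exponential scale, for all $1\le p\le2$.

\begin{thm}\label{thm:main}
Let $1\le p\le2$ and $\theta\in(e^{m_p},1)$. Then
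\[
\lim_{n\to\infty}\frac1n\log\,\inf_U\Pro(\cR_U>\theta)=-\cI_p(\theta),
\]
where the infimum runs over all systems of $n$ unit vectors in $\R^n$.
\end{thm}

Thus the rate function of \cite{KPV,KT} describes the worst case among all systems. The range of $p$ cannot be extended beyond $2$. Indeed, for even $n$ the system formed by the vectors $(e_{2j-1}\pm e_{2j})/\sqrt2$ satisfies $\cR_U\le2^{1/p-1/2}$, because $|s^2-t^2|\le(|s|^p+|t|^p)^{2/p}$. For $p>2$ the infimum therefore vanishes when $\theta$ is close to $1$. Also note that taking orthogonal sums of copies of $U$ does not increase $\max_x\cR_U(x)$. Hence the case $p=2$ of Theorem \ref{thm:main} contains the polarization inequality in every fixed dimension.

In the Euclidean case we can say more. Let $G=U^{\mathsf T}U$ be the Gram matrix. We call $U$ \emph{$\Lambda$-regular} if all eigenvalues of $G$ lie in $[1/\Lambda,\Lambda]$, and we put $\Delta(U):=\frac1n\sum_{i\ne j}G_{ij}^2$.

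\begin{thm}\label{thm:euclid}
Let $p=2$.
\begin{enumerate}
\item[i)] For $\theta\in(0,e^{m_2})$ there is $C=C(\theta)$ such that, for all sufficiently large $n$,
\[
\inf_U\Pro(\cR_U<\theta)\ge n^{-C}\,\Pro(\cR_n<\theta).
\]
\item[ii)] For $\theta\in(e^{m_2},1)$ and $\Lambda\ge1$ there is $c=c(\theta,\Lambda)>0$ such that, uniformly over $\Lambda$-regular systems as $n\to\infty$,
\[
\frac1n\log\Pro(\cR_U>\theta)\ge-\cI_2(\theta)+c\,\Delta(U)^2-o(1).
\]
\end{enumerate}
\end{thm}

On the exponential scale, orthonormal bases thus minimize both tails. Among $\Lambda$-regular systems, only those with $\Delta(U)\to0$ can attain the minimal upper tail. We do not quantify the speed of convergence in Theorem \ref{thm:main}, and we do not decide whether the coordinate basis is extremal also at the level of the prefactors studied in \cite{KT}.

The proof of Theorem \ref{thm:main} has three steps. In Section \ref{sec:rep} we construct a substitute for the exponentially tilted measure of Cram\'er's method and bound its relative entropy. This step builds on the weighted sums over critical points behind the recent proofs of the polarization and Gaussian product inequalities, and we claim no novelty for its algebra. The entropy bound alone gives only moment inequalities. The main new ingredient, proved in Section \ref{sec:lln}, is that the substitute satisfies a law of large numbers for all regular systems, however large the fixed constant $\Lambda$ is. It allows us to steer $\cR_U$ to a prescribed level. We do this in Section \ref{sec:proof}, where we also remove the regularity assumption and treat the lower tail.

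\section{Probabilistic Representation}\label{sec:rep}

From now on $1\le p\le2$. We write $|\cdot|$ for the Euclidean norm, so that $\rho(x)\le|x|/\sqrt n$, and $s\circ x=(s_jx_j)_{j\le n}$. Let $Y$ have independent coordinates with density proportional to $e^{-|t|^p/p}$. Let $Z$ be a standard Gaussian vector, with law $\gamma_n$ and density $\varphi$. We need two known facts, the first from \cite{RR,SZ} and the second a consequence of Bernstein's theorem (see \cite{ENT}).

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[i)] The direction of $Y$ is distributed according to the cone probability measure and is independent of $\rho(Y)$.
\item[ii)] There is a probability measure $\pi$ on $(0,\infty)$ such that $Y$ has the law of $S\circ Z$, where $S\sim\pi^{\otimes n}$ is independent of $Z$. For $p=2$ it is the point mass at $1$.
\end{enumerate}
\end{proposition}

We may therefore take $X^{(n)}=Y$. With $M_p(\alpha):=\E|Y_1|^\alpha$ for $\alpha>-1$, we obtain
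\begin{equation}\label{eq:moments}
M_p(\alpha)^n=\E\cR_n^{\alpha n}\cdot\E\rho(Y)^{\alpha n},\qquad M_p(\alpha)=M_2(\alpha)\int s^\alpha\,\pi(ds).
\end{equation}
We write $D(\cdot\|\cdot)$ for relative entropy and identify random vectors with their laws in this notation. Applying the data processing inequality to the indicator of a set $B$ gives
\begin{equation}\label{eq:entropy}
\log\mu(B)\ge-\frac{D(\nu\|\mu)+\log2}{\nu(B)}.
\end{equation}

Let $U$ be a linearly independent system and $a\in(0,\infty)^n$. The hyperplanes $u_i^\perp$ cut $\R^n$ into $2^n$ open chambers. On their union we define
\[
\xi_i(x):=\frac{\sqrt{a_i}}{\ip{u_i}{x}},\qquad\Phi_a(x):=x-\sum_{i=1}^n\sqrt{a_i}\,\xi_i(x)\,u_i.
\]
On each chamber, $\Phi_a$ is the gradient of the strongly convex function $\frac12|x|^2-\sum_ia_i\log|\ip{u_i}{x}|$, which tends to infinity at the boundary. Hence $\Phi_a$ maps each chamber diffeomorphically onto $\R^n$. We give each of the $2^n$ points $x$ of a fibre $\Phi_a^{-1}(y)$ the weight
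\[
\mu_{y,a}(x):=\frac1{\det\Phi_a'(x)}=\det\Big(I+\sum_i\xi_i(x)^2\,u_iu_i^{\mathsf T}\Big)^{-1}.
\]
For $A\subset\{1,\dots,n\}$ let $\xi_A=\prod_{i\in A}\xi_i$, and let $G_A$ be the corresponding principal submatrix of $G$, with $\xi_\emptyset=1$ and $\det G_\emptyset=1$.

\begin{lemma}\label{lem:orth}
For all $y$, $a$ and all $A,B\subset\{1,\dots,n\}$,
\[
\sum_{x\in\Phi_a^{-1}(y)}\mu_{y,a}(x)\,\xi_A(x)\xi_B(x)=\frac{\mathbf 1_{A=B}}{\det G_A}.
\]
In particular, $\mu_{y,a}$ is a probability measure and the $\xi_A$ form an orthogonal basis of $L^2(\mu_{y,a})$.
\end{lemma}

Identities of this kind underlie \cite{MO,Am1,Am2,OG}. The lemma is also a relative of Varchenko's orthogonality relations for critical points of hyperplane arrangements \cite{Va} and of the identity of Pillai and Meng \cite{PM}. We include the short proof.

\begin{proof}
By the Cauchy--Binet formula,
\[
\sum_A\det G_A\;\xi_A(x)\xi_A(x')=\det\Big(I+\sum_i\xi_i(x)\xi_i(x')\,u_iu_i^{\mathsf T}\Big).
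\]
The matrix on the right maps $x-x'$ to $\Phi_a(x)-\Phi_a(x')$, so it is singular for distinct points of one fibre. The square matrix $\big(\sqrt{\mu_{y,a}(x)\det G_A}\;\xi_A(x)\big)_{x,A}$ therefore has orthonormal rows, and hence orthonormal columns.
\end{proof}

Fix $\alpha>0$. Let $y\sim\gamma_n$ and $a_1,\dots,a_n$ be independent, where $a_i$ has the gamma density $t^{\alpha-1}e^{-t}/\Gamma(\alpha)$. Given $(y,a)$, draw $W=W_{U,\alpha}$ from $\mu_{y,a}$. By a change of variables on each chamber, the conditional density of $W$ given $a$ is $\varphi\circ\Phi_a$. Put
\[
w_i:=\ip{u_i}{W},\qquad b_i:=a_i/w_i,\qquad\text{so that}\qquad W=y+\sum_ib_iu_i.
\]
Lemma \ref{lem:orth} gives $\E[b_i\mid y,a]=0$ and $\E[b_ib_j\mid y,a]=a_i\mathbf 1_{i=j}$. Consequently,
\begin{equation}\label{eq:basic}
\E[W\mid y]=y,\qquad\E WW^{\mathsf T}=I+\alpha UU^{\mathsf T},\qquad\E|w_i|^{-\delta}\le\E a_i^{-\delta/2}\quad(0<\delta\le2).
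\end{equation}
The last bound is finite for $\delta<2\alpha$, so $\log|w_i|$ is integrable.

\begin{proposition}\label{prop:entropy}
We have $D(W\|\gamma_n)\le n\alpha/2$. Moreover, with $q_i=\sum_{j\ne i}G_{ij}^2$,
\begin{equation}\label{eq:cost}
D(W\|\gamma_n)\le\alpha\sum_i\E\log|w_i|-n\log M_2(\alpha)-\frac{\alpha^4}{2(\alpha+3)^4}\sum_i\frac{q_i^2}{1+\E w_i^4}.
\end{equation}
\end{proposition}

\begin{proof}
Let $Q=\sum_{i\ne j}G_{ij}b_ib_j$. Then $\E Q=0$ and
\[
|\Phi_a(W)|^2=|W|^2-2\sum_ia_i+\sum_ib_i^2+Q.
\]
By convexity of relative entropy, $D(W\|\gamma_n)\le\E\log\big(\varphi(\Phi_a(W))/\varphi(W)\big)=n\alpha/2$.

Let $\chi$ be the law on $(0,\infty)$ with density $t^{\alpha-1}e^{-t^2/2}/(2^{\alpha/2-1}\Gamma(\alpha/2))$. The duplication formula reads $\Gamma(\alpha)=2^{\alpha/2-1}\Gamma(\alpha/2)M_2(\alpha)$. Changing variables from $a_i$ to $\beta_i=|b_i|$, we find that $(W,\beta)$ has density
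\[
M_2(\alpha)^{-n}\,e^{-Q/2}\prod_i|w_i|^\alpha
\]
with respect to $\gamma_n\otimes\chi^{\otimes n}$. Its relative entropy is therefore $\alpha\sum_i\E\log|w_i|-n\log M_2(\alpha)$. By the chain rule, superadditivity and data processing, this is at least $D(W\|\gamma_n)+\sum_iD(P_i\|P_i')$. Here $P_i$ is the law of $(w_i,\beta_i)$, and $P_i'$ is the product of the law of $w_i$ with $\chi$.

The function $F(w,\beta)=w^2\beta^2$ has mean $\E a_i^2=\alpha(1+\alpha)$ under $P_i$. By \eqref{eq:basic}, it has mean $\alpha(1+\alpha+\alpha q_i)$ under $P_i'$. The Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le D(P\|P')$ give
\[
\alpha^4q_i^2\le2\Big(\int F^2\,dP_i+\int F^2\,dP_i'\Big)D(P_i\|P_i')\le2(\alpha+3)^4(1+\E w_i^4)\,D(P_i\|P_i').\qedhere
\]
\end{proof}

The last sum in \eqref{eq:cost} is needed only for Theorem \ref{thm:euclid} ii).

\section{Law of Large Numbers}\label{sec:lln}

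In this section we fix $\Lambda\ge1$ and a compact interval $J\subset(0,\infty)$. We assume that $U$ is $\Lambda$-regular, that $\alpha\in J$, and that $v_1,\dots,v_n\in\R^n$ satisfy
\begin{equation}\label{eq:bessel}
\sum_i\ip{v_i}{z}^2\le\Lambda|z|^2\qquad\text{for all }z\in\R^n.
\end{equation}
In particular $|v_i|^2\le\Lambda$. The choice $v_i=u_i$ is allowed.

\begin{lemma}\label{lem:var}
For every integer $m\ge1$,
\begin{enumerate}
\item[i)] $\E\ip{v_i}{W}^{2m}\le(Cm)^{2m}$, with $C=C(\Lambda,J)$;
\item[ii)] $\Var\big(\sum_i\ip{v_i}{W}^m\big)\le Cn\log^m(n+1)$, with $C=C(\Lambda,J,m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: Multiplication operators.} Fix $(y,a)$. Every function on the fibre has a unique expansion $f=\sum_Af_A\xi_A$, and its mean under $\mu_{y,a}$ is $f_\emptyset$. Its degree is the largest $|A|$ with $f_A\ne0$, and we put $\|f\|^2=\sum_Af_A^2$. For $v\in\R^n$ write
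\[
v=v^A+\sum_{j\in A}c_j(A)u_j,\qquad v^A\perp u_j\quad\text{for }j\in A.
\]
On the fibre, $\ip{u_j}{x}\xi_j=\sqrt{a_j}$ and $x=y+\sum_k\sqrt{a_k}\,\xi_ku_k$. The operator $\sM_v$ of multiplication by $\ip{v}{x}$ is therefore given by
\begin{equation}\label{eq:mult}
\sM_v\xi_A=\sum_{j\in A}\sqrt{a_j}\,c_j(A)\,\xi_{A\setminus j}+\ip{v^A}{y}\,\xi_A+\sum_{k\notin A}\sqrt{a_k}\,\ip{v^A}{u_k}\,\xi_{A\cup k}.
\end{equation}
For $k\notin A$ we have $\ip{v^A}{u_k}=c_k(A\cup k)\,d^2$, where $d$ is the distance from $u_k$ to the span of $(u_j)_{j\in A}$. Since $1/\Lambda\le d^2\le1$,
\begin{equation}\label{eq:updown}
|\ip{v^A}{u_k}|\le|c_k(A\cup k)|\le\Lambda|\ip{v^A}{u_k}|.
\end{equation}
Define the deterministic matrix $\sH$ by $\sH\xi_A=\sum_{k\notin A}|\ip{v^A}{u_k}|\,\xi_{A\cup k}$. For $f$ of degree at most $m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H}
\|\sH f\|^2\le(m+1)\sum_Af_A^2\sum_k\ip{v^A}{u_k}^2\le(m+1)\Lambda|v|^2\|f\|^2.
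\end{equation}
By duality, the same bound holds for the transpose $\sH^{\mathsf T}$.

Now $\E\ip{v_i}{W}^{2m}=\E(\sM_{v_i}^{2m}1)_\emptyset$ is a sum over paths of length $2m$ from $\emptyset$ to $\emptyset$, and these paths visit only sets of size at most $m$. By H\"older's inequality we may replace each matrix entry by its $L^{2m}$-norm. Both $\sqrt{a_k}$ and $\ip{v_i^A}{y}$ have $L^{2m}$-norm at most $C\sqrt m$. By \eqref{eq:updown}, the resulting entries are bounded by those of $C\sqrt m\,(I+\sH+\sH^{\mathsf T})$. Together with \eqref{eq:H}, this proves i).

\emph{Step 2: Bounds for the coefficients.} From now on $C$ may depend on $m$. Put
\[
L:=1+\max_k\sqrt{a_k}+\max_k|\ip{u_k}{y}|+\max_i|\ip{v_i}{y}|,
\]
so that $\E L^{2m}\le C\log^m(n+1)$. Let $v$ be one of the $u_k$ or $v_i$. Since $\sum_jc_j(A)^2\le\Lambda|v|^2$, we have $|\ip{v^A}{y}|\le CL$ for $|A|\le m$. Hence
\begin{equation}\label{eq:norm}
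\|\sM_vf\|\le CL\|f\|\qquad\text{for $f$ of degree at most $m$.}
\end{equation}

Consider the matrix product
\[
\kappa:=\big(\ip{v_i}{u_k}^2\big)_{i,k}\cdot\Big(\big(G_{kl}^2\big)_{k,l}\Big)^m.
\]
Each of its $m+1$ factors has nonnegative entries and column sums at most $\Lambda$. Thus
\begin{equation}\label{eq:column}
\sum_i\kappa_{ik}\le\Lambda^{m+1}\qquad\text{for every }k.
\end{equation}
We claim that for $v=v_i$,
\begin{equation}\label{eq:kappa}
|c_k(A)|\le C\sqrt{\kappa_{ik}}\qquad\text{whenever $k\in A$ and $|A|\le m$.}
\end{equation}
Indeed, $c(A)=G_A^{-1}(\ip{v}{u_l})_{l\in A}$. By the Cayley--Hamilton theorem, $G_A^{-1}$ is a polynomial in $G_A$ of degree less than $m$ with coefficients bounded by $C$. So $c_k(A)$ is a combination, with bounded coefficients, of at most $C$ products $\ip{v}{u_{l_0}}G_{l_0l_1}\cdots G_{l_{r-1}l_r}$ with $r<m$ and $l_r=k$. Because $G_{kk}=1$, the square of each such product is one of the terms in $\kappa_{ik}$. This proves \eqref{eq:kappa}.

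\emph{Step 3: A commutator identity.} Set $\partial_k\xi_A=\xi_{A\setminus k}$ and $\sC_k^v\xi_A=c_k(A)\xi_A$ if $k\in A$, and let both be zero otherwise. If $k\notin A$, then \eqref{eq:mult} gives
\[
[\partial_k,\sM_v]\,\xi_A=\sqrt{a_k}\,\ip{v^A}{u_k}\,\xi_A.
\]
If $k\in A$, let $v'=v-c_k(A)u_k$. The decomposition of $v'$ with respect to $A\setminus k$ has orthogonal part $v^A$ and coefficients $c_j(A)$. Since $\ip{v^A}{u_k}=0$, formula \eqref{eq:mult} shows that $\partial_k\sM_v\xi_A=\sM_{v'}\xi_{A\setminus k}$, that is,
\[
[\partial_k,\sM_v]\,\xi_A=-c_k(A)\,\sM_{u_k}\xi_{A\setminus k}.
\]
The two cases combine to
\begin{equation}\label{eq:comm}
[\partial_k,\sM_v]=\sqrt{a_k}\Big(\ip{v}{u_k}-\sum_jG_{jk}\sC_j^v\Big)-\sM_{u_k}\partial_k\sC_k^v.
\end{equation}

Let $f_{i,r}=\sM_{v_i}^r1$ for $0\le r\le m$. Then $\|f_{i,r}\|\le CL^r$ and
\begin{equation}\label{eq:leibniz}
\partial_kf_{i,r}=\sum_{s=0}^{r-1}\sM_{v_i}^{r-1-s}\,[\partial_k,\sM_{v_i}]\,f_{i,s}.
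\end{equation}
By the two cases above and by \eqref{eq:updown}, \eqref{eq:norm} and \eqref{eq:kappa}, the commutator has norm at most $CL\sqrt{\kappa_{ik}}$ on functions of degree less than $m$. Hence $\|\partial_kf_{i,r}\|\le CL^r\sqrt{\kappa_{ik}}$. The operator $\sC_k^{v_i}$ only sees sets containing $k$, so a second use of \eqref{eq:kappa} yields
\begin{equation}\label{eq:twice}
\|\sC_k^{v_i}f_{i,r}\|\le C\sqrt{\kappa_{ik}}\,\|\partial_kf_{i,r}\|\le CL^r\kappa_{ik}.
\end{equation}

\emph{Step 4: The variance on a fibre.} Let $F=\sum_if_{i,m}$, and put
\[
g_j=\sum_i\sum_{s=0}^{m-1}\sM_{v_i}^{m-1-s}\,\sC_j^{v_i}f_{i,s},\qquad h_k=\sum_i\sum_{s=0}^{m-1}\sM_{v_i}^{m-1-s}\,\sM_{u_k}\partial_k\sC_k^{v_i}f_{i,s}.
\]
By \eqref{eq:twice} and \eqref{eq:column}, we have $\|g_j\|\le CL^{m-1}$ and $\|h_k\|\le CL^m$. By \eqref{eq:comm} and \eqref{eq:leibniz},
\[
\partial_kF=m\sqrt{a_k}\sum_i\ip{v_i}{u_k}f_{i,m-1}-\sqrt{a_k}\sum_jG_{jk}\,g_j-h_k.
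\]
The matrices $(\ip{v_i}{u_k})_{i,k}$ and $G$ have operator norm at most $\Lambda$, also when acting on vectors with entries in a Hilbert space. Thus $\sum_k\|\partial_kF\|^2\le CnL^{2m}$, and Lemma \ref{lem:orth} gives
\begin{equation}\label{eq:fibre}
\Var_{\mu_{y,a}}(F)=\sum_{A\ne\emptyset}\frac{F_A^2}{\det G_A}\le\Lambda^m\sum_k\|\partial_kF\|^2\le CnL^{2m}.
\end{equation}

\emph{Step 5: The variance of the fibre mean.} By \eqref{eq:mult}, $F_\emptyset$ is a polynomial in $y$ and the $\sqrt{a_k}$. Differentiating \eqref{eq:mult} in $y$ gives $\nabla_y\sM_v=v-\sum_ju_j\sC_j^v$. Therefore
\[
\nabla_yF_\emptyset=m\sum_i(f_{i,m-1})_\emptyset\,v_i-\sum_j(g_j)_\emptyset\,u_j,\qquad\text{and so}\qquad|\nabla_yF_\emptyset|^2\le CnL^{2m}.
\]
Next fix $k$ and write $\sM_{v_i}=\sM'+\sM''$, where $\sM''$ collects the entries containing $\sqrt{a_k}$. Then $\sM'$ satisfies \eqref{eq:norm}, while $\sM''$ has norm at most $CL\sqrt{\kappa_{ik}}$ on functions of degree less than $m$. Only $\sM''$ inserts or removes the index $k$. In the expansion of $((\sM'+\sM'')^m1)_\emptyset$, the terms with exactly one factor $\sM''$ therefore vanish, and those with at least two contribute at most $CL^m\kappa_{ik}$. By \eqref{eq:column}, setting $a_k=0$ changes $F_\emptyset$ by at most $CL^m$. The Efron--Stein inequality and the Gaussian Poincar\'e inequality now give
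\[
\Var(F_\emptyset)\le\E|\nabla_yF_\emptyset|^2+\sum_k\E\big(F_\emptyset-F_\emptyset|_{a_k=0}\big)^2\le Cn\,\E L^{2m}.
\]
Adding the expectation of \eqref{eq:fibre} proves ii).
\end{proof}

\begin{proposition}\label{prop:lln}
Each of the averages
\[
\frac1n\sum_i|\ip{v_i}{W}|^p\qquad\text{and}\qquad\frac1n\sum_i\log|\ip{u_i}{W}|
\]
differs from its expectation by a quantity that tends to zero in probability as $n\to\infty$. This holds uniformly over $\Lambda$-regular $U$, over $\alpha\in J$ and over vectors satisfying \eqref{eq:bessel}.
\end{proposition}

\begin{proof}
It suffices to show that every sequence of such data with $n\to\infty$ has a subsequence along which the claim holds. Let $\nu_n$ be the empirical measure of the numbers $\ip{v_i}{W}$. By Lemma \ref{lem:var} i), along a subsequence $\E\nu_n$ converges weakly and with all moments to a law $\nu$. This law has an exponential moment, so it is determined by its moments. By Lemma \ref{lem:var} ii), every moment of $\nu_n$ converges in probability to that of $\nu$. Hence $\nu_n\to\nu$ weakly in probability, and $\int f\,d\nu_n-\E\int f\,d\nu_n\to0$ in probability for bounded continuous $f$.

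We pass to $f(t)=|t|^p$ by truncation, the error being uniformly small in $L^1$ by Lemma \ref{lem:var} i). For $v_i=u_i$ and $f(t)=\log|t|$ we use in addition the negative moment bound in \eqref{eq:basic}, with $\delta=\min(1,\min J)$.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

We first treat regular systems, keeping track of two norm constraints that will be needed afterwards. Let $\Pi_E$ denote the orthogonal projection onto a subspace $E$.

\begin{proposition}\label{prop:regular}
Let $\theta\in(e^{m_p},1)$ and $\eps>0$. There is $C_0=C_0(p,\theta,\eps)\ge1$ such that, for every $\Lambda\ge1$ and all $n\ge n_0(p,\theta,\eps,\Lambda)$, the following holds. For every $\Lambda$-regular system $U$ and every subspace $E\subset\R^n$, the cone
\[
\mathcal K=\big\{x:\ \cR_U(x)>\theta,\ \ |x|^2\le C_0n\rho(x)^2,\ \ |\Pi_Ex|^2\le C_0\Lambda\dim(E)\rho(x)^2\big\}
\]
satisfies $\Pro(Y\in\mathcal K)\ge e^{-n(\cI_p(\theta)+\eps)}$.
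\end{proposition}

\begin{proof}
It suffices to prove this for small $\eps$, with $O(\eps)$ in the exponent. Constants implied by $O(\cdot)$ depend only on $p$ and $\theta$, and $n$ is always assumed large.

\emph{Step 1: Parameters.} Choose $\tau\in(\log\theta,\frac12\log\theta)$ with $\cI_p(e^\tau)\le\cI_p(\theta)+\eps$, and put
\[
Q_n(\alpha):=e^{-n\alpha\tau}\,\E\cR_n^{\alpha n}.
\]
By Markov's inequality, $Q_n(\alpha)\ge\Pro(\cR_n>e^\tau)$ and $Q_n(\alpha)\ge\theta^{-\alpha n/4}\,\Pro(\cR_n>\theta^{1/4})$. By \eqref{eq:KPV} there is $\bar\alpha\ge1$, depending only on $p$ and $\theta$, such that
\begin{equation}\label{eq:Q}
Q_n(\alpha)\ge e^{-n(\cI_p(\theta)+2\eps)}\quad\text{for all }\alpha>0,\qquad Q_n(\bar\alpha)\ge e^n.
\end{equation}
Choose $K\ge1$ so large that
\[
z(\alpha):=\int_{[1/K,K]}s^\alpha\,\pi(ds)\ge e^{-\eps}\int s^\alpha\,\pi(ds)\qquad\text{for all }\alpha\in[0,\bar\alpha].
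\]
Let $\pi_\alpha$ be the law with density $s^\alpha\mathbf 1_{[1/K,K]}(s)/z(\alpha)$ with respect to $\pi$. Put $\lambda(\alpha)=\int\log s\,\pi_\alpha(ds)$ and $d(\alpha)=\alpha\lambda(\alpha)-\log z(\alpha)$. Finally let $C_0=16K^8(1+\bar\alpha)/\eps$. None of these choices depends on $\Lambda$.

\emph{Step 2: The tilted vectors.} For $s\in[1/K,K]^n$ let $\ell_i=|s\circ u_i|$. The vectors $s\circ u_i/\ell_i$ form a $\Lambda K^4$-regular system $U(s)$. For $\alpha\in(0,\bar\alpha]$ put
\[
Y':=s\circ W_{U(s),\alpha},\qquad r:=\big(\E\rho(Y')^p\big)^{1/p},\qquad t(\alpha,s):=\frac1n\sum_i\E\log|\ip{u_i}{Y'}|-\log r.
\]
By \eqref{eq:basic} and Jensen's inequality,
\begin{equation}\label{eq:bounds}
\E|Y'|^2\le K^2(1+\bar\alpha)n,\qquad\E|\Pi_EY'|^2\le K^6(1+\bar\alpha)\Lambda\dim E,\qquad\frac1{2K}\le r\le K\sqrt{1+\bar\alpha}.
\end{equation}
For the same reason, $t(\alpha,s)$ is bounded above in terms of $\Lambda$, $K$ and $\bar\alpha$ only. We can therefore fix $\alpha_0\in(0,\bar\alpha)$, independent of $n$ and $U$, such that $\alpha_0(t(\alpha_0,s)-\tau)\le\eps$ for all $s$.

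For fixed $n$, the function $t$ is continuous on $[\alpha_0,\bar\alpha]\times[1/K,K]^n$. Indeed, the joint density of $(a,W)$ depends continuously on $(\alpha,s)$ at almost every point, and \eqref{eq:basic} and Lemma \ref{lem:var} i) provide uniform integrability.

Apply Proposition \ref{prop:lln} to $U(s)$ with $v_j=s_je_j$. Uniformly in $U$, $s$ and $\alpha\in[\alpha_0,\bar\alpha]$,
\begin{equation}\label{eq:conc}
\log\rho(Y')-\log r\to0\qquad\text{and}\qquad\log\cR_U(Y')-t(\alpha,s)\to0\qquad\text{in probability.}
\end{equation}
If $t(\alpha,s)\ge\tau$, then \eqref{eq:bounds}, \eqref{eq:conc} and Markov's inequality give $\Pro(Y'\in\mathcal K)\ge1-2\eps-o(1)$.

Let $\gamma^s$ be the law of $s\circ Z$. Then $D(Y'\|\gamma^s)=D(W_{U(s),\alpha}\|\gamma_n)\le n\bar\alpha/2$. By \eqref{eq:entropy} and \eqref{eq:cost}, every set $B$ with $\Pro(Y'\in B)\ge1-3\eps$ satisfies
\begin{equation}\label{eq:conditional}
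\log\gamma^s(B)\ge-n\alpha\big(t(\alpha,s)+\log r\big)+\alpha\sum_i\log\ell_i+n\log M_2(\alpha)-O(\eps)n.
\end{equation}

\emph{Step 3: Reaching the level $\tau$.} Choose a grid $\alpha_0<\dots<\alpha_N=\bar\alpha$, independent of $n$, such that $\lambda$ and $d$ vary by at most $\eps$ on each of its intervals. The laws $\pi_\alpha$ increase stochastically with $\alpha$. We can thus couple random vectors $S^h\sim\pi_{\alpha_h}^{\otimes n}$ so that $S^0\le\dots\le S^N$ coordinatewise. The numbers $\omega_j=\sum_i\ip{u_i}{e_j}^2$ satisfy $\omega_j\le\Lambda$ and $\sum_j\omega_j=n$. By Chebyshev's inequality, with probability at least $1/2$ we have, for all $h$,
\begin{equation}\label{eq:typical}
\Big|\sum_j\log S_j^h-n\lambda(\alpha_h)\Big|\le\eps n,\qquad\Big|\sum_j\omega_j\log S_j^h-n\lambda(\alpha_h)\Big|\le\eps n.
\end{equation}

Fix such a realization, and follow the polygonal path through the points $(\alpha_h,S^h)$. Stop at the first point $(\alpha,s)$ with $t(\alpha,s)\ge\tau$, and call this a \emph{success}. If there is no such point, stop at the end and call this a \emph{failure}. By continuity and the choice of $\alpha_0$, in either case
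\[
\alpha\,t(\alpha,s)\le\alpha\tau+\eps.
\]
Let $h$ be the least index with $\alpha_h\ge\alpha$, so that $S^{\max(h-1,0)}\le s\le S^h$. Let $f_h$ be the density of $\pi_{\alpha_h}^{\otimes n}$ with respect to $\pi^{\otimes n}$. Concavity of the logarithm, comparison of Gaussian densities and \eqref{eq:typical} give
\begin{gather*}
\sum_i\log\ell_i\ge\sum_j\omega_j\log s_j\ge n\lambda(\alpha)-2\eps n,\\
\gamma^s\le\Big(\prod_j\frac{S_j^h}{s_j}\Big)\gamma^{S^h}\le e^{3\eps n}\gamma^{S^h},\qquad f_h(S^h)\le e^{nd(\alpha)+O(\eps)n}.
\end{gather*}

Let $k=\lfloor\eps^{-1}\log r\rfloor$ and $B_k=\{x:|\log\rho(x)-k\eps|\le2\eps\}$. Put $\mathcal C=\mathcal K$ on success and $\mathcal C=\R^n$ on failure. Then \eqref{eq:conditional} applies to $\mathcal C\cap B_k$. Inserting the preceding estimates and \eqref{eq:moments}, we obtain
\[
\gamma^{S^h}(\mathcal C\cap B_k)\ge e^{-O(\eps)n}\,e^{-n\alpha\tau}\,r^{-\alpha n}M_p(\alpha)^n\,f_h(S^h).
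\]
Markov's inequality and \eqref{eq:moments} also give
\[
\Pro(Y\in B_k)\le e^{3\eps\alpha n}r^{-\alpha n}\,\E\rho(Y)^{\alpha n}=e^{3\eps\alpha n}r^{-\alpha n}\,\frac{M_p(\alpha)^n}{\E\cR_n^{\alpha n}}.
\]
With \eqref{eq:Q} we conclude that
\begin{equation}\label{eq:pigeon}
\gamma^{S^h}(\mathcal C\cap B_k)\ge e^{-O(\eps)n}\,q\;\Pro(Y\in B_k)\,f_h(S^h),
\end{equation}
where $q=e^{-n\cI_p(\theta)}$ on success and $q=e^n$ on failure.

\emph{Step 4: Averaging over the scales.} By \eqref{eq:bounds}, the number of possible triples $(h,k,\mathcal C)$ is bounded independently of $n$. For one fixed triple, \eqref{eq:pigeon} therefore holds on a set of values of $S^h$ of $\pi_{\alpha_h}^{\otimes n}$-measure at least $c$, with $c>0$ independent of $n$. We integrate over this set with respect to $\pi^{\otimes n}$. Since $\mathcal C$ is a cone and $B_k$ depends only on $\rho$, Proposition \ref{prop:known} yields
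\[
\Pro(Y\in\mathcal C)\,\Pro(Y\in B_k)=\Pro(Y\in\mathcal C\cap B_k)\ge c\,e^{-O(\eps)n}\,q\;\Pro(Y\in B_k).
\]
Here $\Pro(Y\in B_k)>0$. For small $\eps$ and large $n$ the inequality excludes $q=e^n$. So the triple corresponds to a success, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound follows from \eqref{eq:KPV} by taking the coordinate basis. For the lower bound, let $U$ be any system and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $UU^{\mathsf T}$. They sum to $n$. Put $H=\frac1n\sum_k\lambda_k\log\lambda_k$, with $0\log0=0$.

\emph{Case 1: $H$ is large.} For $\eta\in(0,1]$ let $Y'=Y+\eta UZ$, with $Z$ independent of $Y$. The function $t\mapsto\E|Y_1+t|^p$ is even and has bounded second derivative. Hence
\[
D(Y+v\|Y)=\frac1p\sum_j\E\big(|Y_j+v_j|^p-|Y_j|^p\big)\le C_p|v|^2\qquad(v\in\R^n),
\]
and by convexity $D(Y'\|Y)\le C_p\eta^2n$. Fix $\eta$ so that $4C_p\eta^2\le\cI_p(\theta)$.

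Given $Y$, the variable $\ip{u_i}{Y'}$ is Gaussian with variance $\sigma_i^2=\eta^2\ip{UU^{\mathsf T}u_i}{u_i}$. Bounding its density gives $\E\log^+(\sigma_i/|\ip{u_i}{Y'}|)\le1$. Jensen's inequality for the spectral measure of $u_i$, which lies in the range of $UU^{\mathsf T}$, gives
\[
\sum_i\log\ip{UU^{\mathsf T}u_i}{u_i}\ge\sum_i\ip{\log(UU^{\mathsf T})u_i}{u_i}=nH.
\]
Also $\E\rho(Y')\le2$. By Markov's inequality, with probability at least $1/2$,
\[
\log\cR_U(Y')\ge\log\eta+H/2-4-\log8.
\]
Choose $H_0=H_0(p,\theta)$ so that the right side is nonnegative for $H\ge H_0$. For such systems, \eqref{eq:entropy} gives $\Pro(\cR_U>\theta)\ge\frac14e^{-n\cI_p(\theta)/2}$, which is more than we need.

\emph{Case 2: $H<H_0$.} Fix $\theta'\in(\theta,1)$ and a small $\eps>0$ with $\theta'e^{-8\eps}>\theta$. Let $C_0$ be the constant of Proposition \ref{prop:regular} for $\theta'$ and $\eps$. We will choose $\zeta\in(0,1)$ and then $\Lambda_1\ge2$, independently of $n$ and $U$.

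We first replace $U$ by a regular system. Let $E$ be the span of the eigenvectors of $UU^{\mathsf T}$ with $\lambda_k>\Lambda_1$. Since $\lambda\log\lambda\ge-1$,
\[
\sum_{\lambda_k>\Lambda_1}\lambda_k\le\delta n\qquad\text{and}\qquad\dim E\le\frac{\delta n}{\Lambda_1},\qquad\text{where }\delta:=\frac{H_0+1}{\log\Lambda_1}.
\]
Let $T$ be the symmetric matrix that multiplies these eigenvectors by $\sqrt{\Lambda_1/\lambda_k}$ and fixes $E^\perp$. Then
\[
\|TU\|_{\rm op}^2\le\Lambda_1,\qquad|Tu_i|\le1,\qquad\sum_i(1-|Tu_i|^2)\le\delta n,\qquad\log\det T\ge-\delta n.
\]
In a singular value decomposition of $TU$, raise all singular values below $\zeta$ to $\zeta$. This gives a matrix $U'$ with $\|U'-TU\|_{\rm op}\le\zeta$, whose columns satisfy $\max(|Tu_i|,\zeta)\le|u_i'|\le\sqrt2$. The system $V=(u_i'/|u_i'|)_{i\le n}$ is thus $\Lambda$-regular with $\Lambda=\Lambda_1/\zeta^2$. From $\log t\ge-(1-t)/\zeta^2$ on $[\zeta^2,1]$ we get
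\begin{equation}\label{eq:lengths}
\frac1n\sum_i\log|u_i'|\ge-\frac{\delta}{\zeta^2}.
\end{equation}

Let $\mathcal K$ be the cone of Proposition \ref{prop:regular} for $V$, $\theta'$ and $E$. Let $X$ be $Y$ conditioned on $Y\in\mathcal K$ and $\frac12\le\rho(Y)\le2$. The second condition is independent of the first, and its probability tends to one. For large $n$ we therefore have
\begin{equation}\label{eq:X}
D(X\|Y)\le n(\cI_p(\theta')+2\eps),\qquad|X|^2\le4C_0n,\qquad|\Pi_EX|^2\le4C_0\delta n/\zeta^2.
\end{equation}
Put $\eta_0=\eps e^{-1/\eps^2}$ and
\[
X':=TX+\eta Z,
\]
where $X$, $\eta$ and $Z$ are independent and $\log\eta$ is uniform on $[\log\eta_0,\log\eps]$. The added noise protects the geometric mean against small factors.

Write $\ip{u_i}{X'}=t_i+d_i+\eta z_i$, where $t_i=\ip{u_i'}{X}\ne0$ and $z_i=\ip{u_i}{Z}$ is standard Gaussian. By \eqref{eq:X}, $\frac1n\sum_id_i^2\le4C_0\zeta^2$. Conditionally on $X$,
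\[
\E\log^+\frac{|t_i|}{|t_i+\eta z_i|}\le\eps^2\int_0^\infty\E\log^+\frac1{|1+uz_i|}\,\frac{du}u\le C\eps^2.
\]
The integral converges because the expectation in it is $O(\min(u,1/u))$. Using $\log(1+u)\le\sqrt u$, we also have
\[
\E\log^+\frac{|t_i+\eta z_i|}{|t_i+d_i+\eta z_i|}\le\E\sqrt{\frac{|d_i|}{|t_i+d_i+\eta z_i|}}\le C\sqrt{|d_i|/\eta_0}.
\]
In both displays $C$ is absolute. Choose $\zeta$ so that $(4C_0\zeta^2)^{1/4}\eta_0^{-1/2}\le\eps^2$, and then $\Lambda_1$ so that $4C_0\delta/\zeta^2\le\eps^2$. Markov's inequality and \eqref{eq:lengths} show that, with probability $1-O(\eps)$,
\[
\frac1n\sum_i\log|\ip{u_i}{X'}|\ge\frac1n\sum_i\log|t_i|-\eps\ge\log\big(\theta'\rho(X)\big)-2\eps.
\]
Moreover,
\begin{equation}\label{eq:close}
\rho(X'-X)\le\frac{|\Pi_EX|+\eps|Z|}{\sqrt n}\le\eps\Big(1+\frac{|Z|}{\sqrt n}\Big).
\end{equation}
Thus $\rho(X')\le(1+6\eps)\rho(X)$ with probability tending to one, and so $\Pro(\cR_U(X')>\theta)\ge1-O(\eps)$.

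It remains to bound the relative entropy of $X'$. Let $h$ denote differential entropy. Adding an independent vector does not decrease it, so $h(X')\ge h(TX)\ge h(X)-\delta n$. Together with \eqref{eq:close}, this gives
\[
D(X'\|Y)-D(X\|Y)=h(X)-h(X')+\frac np\big(\E\rho(X')^p-\E\rho(X)^p\big)\le O(\eps)n.
\]
By \eqref{eq:entropy} and \eqref{eq:X}, for all large $n$ and uniformly in $U$,
\[
\frac1n\log\Pro(\cR_U>\theta)\ge-\frac{\cI_p(\theta')+O(\eps)}{1-O(\eps)}.
\]
Letting $\eps\to0$ and then $\theta'\downarrow\theta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:euclid} ii)]
For $p=2$, the path in the proof of Proposition \ref{prop:regular} is deterministic, with $s=(1,\dots,1)$. By Step 4 it ends in a success at some $\alpha\le\bar\alpha$.

Suppose first that $\alpha\ge\cI_2(\theta)$. Then $\alpha$ lies in a compact interval depending only on $\theta$. By Lemma \ref{lem:var} i), the last term of \eqref{eq:cost} subtracts at least $c\sum_iq_i^2\ge cn\Delta(U)^2$, with $c=c(\theta,\Lambda)>0$. Keeping this term in \eqref{eq:conditional} multiplies the final bound by $e^{cn\Delta(U)^2}$.

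If $\alpha<\cI_2(\theta)$, then $D(W\|\gamma_n)\le n\alpha/2$ and \eqref{eq:entropy} give $\frac1n\log\Pro(\cR_U>\theta)\ge-\cI_2(\theta)/2-O(\eps)$. Since $\Delta(U)\le\Lambda$, this suffices once $c\Lambda^2\le\cI_2(\theta)/2$. In both cases we finish by letting $\eps\to0$.
\end{proof}

For the lower tail we use a Gaussian mixture, as in Wei's inequality for negative moments \cite{Wei}. Its members can be coupled continuously, so no law of large numbers is needed.

\begin{proof}[Proof of Theorem \ref{thm:euclid} i)]
Constants depend only on $\theta$, and $n$ is large. For $\beta\in(0,1)$ let $f_\beta(t)=c_\beta t^{\beta/2-1}(1+t)^{-1/2}$ be normalized as a probability density on $(0,\infty)$, with distribution function $F_\beta$. Since $(1+t)^{-1/2}=\E e^{-tZ_1^2/2}$, we have $c_\beta2^{\beta/2}\Gamma(\beta/2)=1/M_2(-\beta)$. Put
\[
\tau_i(\beta):=F_\beta^{-1}(V_i),\qquad X_\beta:=\Big(I+\sum_i\tau_i(\beta)\,u_iu_i^{\mathsf T}\Big)^{-1/2}Z,
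\]
where $V_1,\dots,V_n$ are uniform on $(0,1)$ and independent of each other and of $Z$. Each $\tau_i(\beta)$ increases with $\beta$, because the densities $f_\beta$ have monotone likelihood ratios. By Hadamard's inequality, the conditional density of $X_\beta$ with respect to $\gamma_n$, given the $\tau_i$, is at most
\begin{equation}\label{eq:hadamard}
\prod_i(1+\tau_i)^{1/2}\,e^{-\tau_i\ip{u_i}{x}^2/2}.
\end{equation}

In particular, $D(X_\beta\|\gamma_n)\le\frac n2\E\log(1+\tau_1)=\frac n2\big(\psi(\frac12)-\psi(\frac{1-\beta}2)\big)$. Fix $\beta_0>0$ for which this is at most $n\cI_2(\theta)/8$. If $\Pro(\cR_U(X_{\beta_0})<\theta)\ge1/4$, then \eqref{eq:entropy} gives $\Pro(\cR_U<\theta)\ge\frac1{16}e^{-n\cI_2(\theta)/2}$, and we are done by \eqref{eq:KPV}. We may thus assume that
\begin{equation}\label{eq:start}
\Pro\big(\cR_U(X_{\beta_0})\ge\theta\big)\ge3/4.
\end{equation}

Let $Q_n(\beta)=\theta^{\beta n}\,\E\cR_n^{-\beta n}$, so that $Q_n(\beta)\ge\Pro(\cR_n<\theta)$. Since $M_2(-\beta)\to\infty$ as $\beta\uparrow1$, we can fix $\beta_1\in(\beta_0,1)$ with $\theta M_2(-\beta_1)\ge e^2$. By Stirling's formula,
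\[
\E\rho(Z)^{-\beta_1n}=\Big(\frac n2\Big)^{\beta_1n/2}\,\frac{\Gamma((1-\beta_1)n/2)}{\Gamma(n/2)}\le e^n,
\]
and so $Q_n(\beta_1)\ge e^n$ by \eqref{eq:moments}. Choose $N=n^{C_1}$ with $C_1$ so large that the probability of
\[
\Omega:=\big\{\max_i\tau_i(\beta_1)\le N,\ \tfrac12\le\rho(Z)\le2\big\}
\]
tends to one. Define the truncated ratio
\[
\widetilde\cR(x):=\prod_i\max\Big(\frac{|\ip{u_i}{x}|}{\rho(x)},\frac1{2\sqrt N}\Big)^{1/n}\ge\cR_U(x).
\]

Using $\Gamma(1+\beta/2)\ge2^{-\beta/2}$, we have for real $w$
\[
\int_0^Nc_\beta t^{\beta/2-1}e^{-tw^2/2}\,dt\le\frac{\max(|w|,N^{-1/2})^{-\beta}}{M_2(-\beta)}.
\]
On $\Omega$ we have $\rho(X_\beta)\le2$. Integrating \eqref{eq:hadamard}, we see that for $\beta\in[\beta_0,\beta_1]$ the law of $X_\beta$ restricted to $\Omega$ has density at most $(\widetilde\cR\rho)^{-\beta n}M_2(-\beta)^{-n}$ with respect to $\gamma_n$. By Proposition \ref{prop:known} i) and \eqref{eq:moments}, every cone $\mathcal C$ on which $\widetilde\cR\ge\theta e^{-1/n}$ therefore satisfies
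\begin{equation}\label{eq:cone}
\Pro\big(\{X_\beta\in\mathcal C\}\cap\Omega\big)\le\frac{e\,\gamma_n(\mathcal C)}{Q_n(\beta)}.
\end{equation}
Apply this with $\beta=\beta_1$ and combine it with \eqref{eq:start}. With probability at least $1/2$, the event $\Omega$ occurs, $\widetilde\cR(X_{\beta_0})\ge\theta$ and $\widetilde\cR(X_{\beta_1})<\theta e^{-1/n}$.

On $\Omega$, the map $\beta\mapsto\log\widetilde\cR(X_\beta)$ is $n^{C_2}$-Lipschitz on $[\beta_0,\beta_1]$. To see this, note first that $|\partial_\beta F_\beta|\le C$ and $f_\beta\ge c(1+N)^{-2}$ on $(0,N]$, so $|\tau_i'(\beta)|\le CN^2$. The map $B\mapsto B^{-1/2}$ is $\frac12$-Lipschitz in operator norm on symmetric matrices $B\succeq I$. Finally, $\rho(X_\beta)\ge\frac12(1+nN)^{-1/2}$, and $\log\widetilde\cR(x)$ is a $2\sqrt N$-Lipschitz function of $x/\rho(x)$.

Hence, with probability at least $1/2$, the event $\Omega$ occurs and $X_\beta$ lies in the cone $\mathcal C=\{\theta e^{-1/n}<\widetilde\cR<\theta\}$ for a set of parameters $\beta$ of length at least $n^{-C_2-1}$. By Fubini's theorem, the left side of \eqref{eq:cone} is at least $\frac12n^{-C_2-1}$ for some $\beta$. We conclude that
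\[
\Pro(\cR_U<\theta)\ge\gamma_n(\mathcal C)\ge\frac{n^{-C_2-1}}{2e}\,Q_n(\beta)\ge\frac{n^{-C_2-1}}{2e}\,\Pro(\cR_n<\theta).\qedhere
\]
\end{proof}

\end{document}
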